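\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\yes}{\Pi_{\text{YES}}}
\newcommand{\no}{\Pi_{\text{NO}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Geometric Covering with Constant Communication per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the clustering promise problem, a set of points is either covered by $k_1$ balls of radius $\eps$, or contains $k_2$ points which are pairwise at least $\delta$ apart, and one must decide which. The random field test of Gon\c{c}alves, Keren, Shahar and Yehuda uses constant communication per node, but it fails for some parameters and deteriorates with the dimension.

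We show that interaction removes the dependence on the dimension. If $\delta>16\eps$ and $k_2\ge(1+\eta)k_1$, then $m$ nodes, holding arbitrary data from an arbitrary metric space, can solve the problem by exchanging $O(m\eta^{-2}\log^3(2/\eta))$ points and counters. The dependence on $m$ and $\eta$ is optimal up to logarithmic factors, already for counting exact duplicates. For streams of known length $n$ in random order, one pass which stores $O(\log n)$ points suffices in every Euclidean dimension and for every ratio $\delta/\eps>2$, provided that $k_2/k_1$ exceeds a constant depending only on this ratio.

Both results rest on a recursively defined random \emph{lifetime} of a point, which is at once the weight of the point and the cost of computing that weight.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}
How much information must be exchanged in order to count the clusters in a data set? When a cluster consists of identical items, the Flajolet--Martin algorithm \cite{FM} answers with a few numbers per node. When its members are only close to each other, hashing no longer identifies them.

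Gon\c{c}alves, Keren, Shahar and Yehuda \cite{GKSY} posed the geometric question as a promise problem: distinguish sets which are covered by $k_1$ balls of radius $\eps$ from sets which contain $k_2$ points at pairwise distance at least $\delta$. Their goal was a cost per node which does not grow with the data, and their method was to record the maxima of random fields. They point out that this method may fail, and that it suffers from the curse of dimensionality. We show that the goal can be reached in every dimension, and indeed in every metric space.

Two examples explain what has to be overcome.

\subsection{Rare Points in a Distributed Set}
Suppose that each of $m$ nodes holds a noisy copy of the same $k$ objects, and that $k$ further objects may be present, each at a single node. These double the count, yet they make up only about a $1/m$ fraction of the data. Asking all nodes about one point takes $m$ messages, so uniform sampling costs about $m^2$. To spend $O(m)$ in total, we must abandon common points quickly and persist only with rare ones.

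\subsection{Distinct Count without Transitivity}
If closeness is an equivalence relation, there is an easy rule: abandon a point as soon as a later point is close to it. Exactly one point of each cluster remains. Now place $M^i$ points at position $2i\eps$ on a line, for $i=1,\dots,L$, with $M\gg L$. Even in a random order, each group is very likely to be eliminated by the next. The rule returns $1$, however long the chain is. A point should therefore be abandoned only in favor of neighbors which are not abandoned themselves. This requirement is recursive, and the difficulty is to keep the recursion cheap.

\subsection{Our Contribution}
A \emph{word} is a data point or a counter of logarithmic length, and to \emph{solve} the problem means to answer correctly with probability at least $2/3$. Throughout, $0<\eta\le1$ and $\Lambda=\lceil3\ln(100/\eta)\rceil$.

\begin{theorem}\label{thm:distributed}
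Let $k_2\ge(1+\eta)k_1$, and let $S$ consist of $n$ points of any metric space.
\begin{enumerate}
\item If $\delta>16\eps$ and $S$ is divided arbitrarily among $m$ nodes, an interactive protocol solves the problem with $O(m\Lambda^3/\eta^2)$ words in total. Each node sends and receives $O(\Lambda^3/\eta^2)$ words in expectation.
\item If moreover the space is Euclidean, $\delta\ge17\eps$, and the nodes share randomness, then every word can be taken to have $O(\log(2mk_1/\eta))$ bits.
\item If $\delta>8\eps$, a single machine with random access to $S$ solves the problem with $O(n\Lambda^2/\eta^2)$ distance evaluations.
\end{enumerate}
\end{theorem}

All implied constants are absolute. Thus, for fixed $\eta$, the number of words per node depends on none of $n$, $m$, $k_1$ and the dimension. The balls may overlap or form chains. In Section \ref{section:lower} we note that $m/\eta^2$ is optimal up to logarithmic factors, and that in general metrics no such bound holds at $\delta=4\eps$.

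The same method applies online. In Euclidean space it reaches every ratio $\delta/\eps>2$, the range used in the motivating example of \cite{GKSY}.

\begin{theorem}\label{thm:online}
There is an absolute constant $C$ with the following property. Suppose that $n$ is known and that the $n$ points of $S$ arrive in uniformly random order. Then one pass solves the problem, with worst-case memory of
\begin{enumerate}
\item $O(\log n)$ words in any Euclidean space, if $\delta\ge(2+\zeta)\eps$ and $k_2\ge Ck_1/\zeta^2$ for some $0<\zeta\le1$;
\item $O(\log n)$ words in any metric space, if $\delta>4\eps$ and $k_2\ge Ck_1$;
\item $O(\eta^{-2}+\log n)$ words in any metric space, if $\delta\ge C\eps/\eta$ and $k_2\ge(1+\eta)k_1$.
\end{enumerate}
\end{theorem}

The random field test needs only one round and ignores the order of the data. Our algorithms give up these two features: the protocol has many rounds, and the stream must be randomly ordered. The constants are large, and we have not optimized them.

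\subsection{Previous Work}
Zhang \cite{Z15} counted distinct elements in distributed noisy data with communication nearly linear in $m$, under the assumption that the near-duplicate relation is transitive. Without this assumption, each node can send a net of its data, at a total cost of $O(mk_1)$ points. Protocols which output a coreset for clustering also pay $mk_1$; see \cite{CWWZ}. We know of no earlier protocol for arbitrary data, at a constant ratio $\delta/\eps$, whose cost per node is even polylogarithmic in $n$ and polynomial in the dimension.

The streaming version was studied by Chen and Zhang \cite{CZ}, mainly for well separated clusters in low dimension. For general metrics, Zhang \cite{Z25} uses about $\sqrt n$ words. Tsikouras, Caramanis and Tzamos \cite{TCT} use $O(\eta^{-2})$ maxima of Gaussian projections, for clusters of radius $O(\eta/\log n)$ around nearly orthogonal unit vectors. These algorithms allow an arbitrary order, so they are not directly comparable with Theorem \ref{thm:online}.

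Mahabadi, Roghani, Tarnawski and Vakilian \cite{MRTV} estimate the size of a maximal independent set with $\tilde O(n^{3/2}/\eta^2)$ adjacency queries. This solves our problem for $\delta>4\eps$. Theorem \ref{thm:distributed}(3) makes the cost linear in $n$, at twice the separation. Like them, we use the local greedy oracle of Nguyen and Onak \cite{NO}, as analyzed by Yoshida, Yamamoto and Ito \cite{YYI}.

Closest in technique is the work of Kapralov, Mitrovi\'c, Norouzi-Fard and Tardos \cite{KMNT}, who, following \cite{KKS}, estimate the size of a maximum matching within a constant factor from independent edge samples. The idea of testing sampled neighbors recursively, and stopping once they carry too much weight, is theirs. Farhadi, Hajiaghayi and Monemizadeh \cite{FHM} recently obtained a constant factor in random order. Matching is the case of line graphs in our Proposition \ref{prop:online}, and we claim nothing new for it. What we add is a stopping rule for arbitrary graphs, and an inequality (Lemma \ref{lemma:pairs}) which holds for every exchangeable sequence. It treats sampling with and without replacement at once.

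\subsection{Paper Structure}
Section \ref{section:prelim} fixes the models and translates the problem into one about graphs. Lifetimes are introduced in Section \ref{section:life}. Sections \ref{section:distributed} and \ref{section:online} prove Theorems \ref{thm:distributed} and \ref{thm:online}. Lower bounds appear in Section \ref{section:lower}, and open questions in Section \ref{section:conclusions}.

\section{Preliminaries}\label{section:prelim}
\subsection{Notations}
For a vertex $x$ of a graph $G=(V,E)$, let $N(x)$ be its set of neighbors and $N[x]=N(x)\cup\{x\}$. For a function $w$ on $V$ we write $w(U)=\sum_{x\in U}w(x)$. The independence number is $\alpha(G)$, and
\[
\gamma^*(G)=\max\{w(V):\ w\ge0,\ w(N[y])\le1\text{ for all }y\in V\}.
\]
By linear programming duality, $\gamma^*(G)$ is the fractional domination number.

\subsection{Clustering promise problem}
\begin{definition}[\cite{GKSY}]
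Let $k_1,k_2\ge1$ be integers and let $\eps,\delta>0$. A finite multiset $S$ in a metric space belongs to $\yes$ if some $k_1$ closed balls of radius $\eps$ cover it. It belongs to $\no$ if some $k_2$ of its points are pairwise at distance at least $\delta$.
\end{definition}

In the distributed setting, each of $m$ nodes holds part of $S$ and has a private channel to a coordinator. Messages in both directions are counted, so a broadcast costs $m$ messages. Counters have $O(\log(2mk_1/\eta))$ bits in this setting, and $O(\log n)$ bits in the online setting.

\subsection{From Points to Graphs}
\begin{definition}
A partition of $V$ into possibly empty \emph{batches} $B_1,\dots,B_m$ is \emph{admissible} if $|N[x]\cap B_i|\le1$ for all $x$ and $i$.
\end{definition}
The partition into single vertices is always admissible. For distributed data, fix $r\ge2\eps$, and let node $i$ keep a maximal subset $B_i$ of its points with pairwise distances greater than $2r$. Let $V$ be the disjoint union of these sets.

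\begin{lemma}\label{lemma:graph}
Let $G$ be a graph on $V$ which joins all pairs at distance at most $2\eps$, and no pair at distance greater than $r$. Then the batches are admissible. If $S\in\yes$, then $V$ is a union of $k_1$ cliques and $|B_i|\le k_1$ for all $i$. If $S\in\no$ and $\delta>8r$, then $G$ has $k_2$ vertices at pairwise graph distance at least $5$.
\end{lemma}
\begin{proof}
Two vertices of $N[x]$ are within distance $2r$, so they lie in different batches. The vertices in a ball of radius $\eps$ form a clique, which meets each batch at most once. Finally, every point of $S$ is within $2r$ of a vertex. Replacing the $k_2$ far points by such vertices leaves pairwise distances of at least $\delta-4r>4r$.
\end{proof}

\subsection{Probabilistic Tools}
We use the maximal ergodic inequality \cite{Durrett}: if $Z_1,Z_2,\dots$ is a stationary sequence of nonnegative random variables, then
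\begin{equation}\label{eq:maximal}
\Pr\big(Z_1+\dots+Z_j>j/2\text{ for some }j\big)\le2\,\E Z_1 .
\end{equation}

Let the vertices of a graph $H$ have distinct ranks. The \emph{greedy independent set} is built by visiting the vertices by increasing rank, and taking each one which has no neighbor taken before. It is a maximal independent set. Membership in it is decided by the recursive procedure $\textsc{In}(v)$: call $\textsc{In}(u)$ for the lower ranked neighbors $u$ of $v$, by increasing rank; return false as soon as a call returns true, and return true if none does.

\begin{theorem}[Yoshida, Yamamoto and Ito \cite{YYI}]\label{thm:yyi}
For a uniformly random ranking, the expected number of calls generated by $\textsc{In}(v)$, including the first and summed over all vertices $v$, is at most $|V(H)|+|E(H)|$.
\end{theorem}

\begin{lemma}\label{lemma:binomial}
Put $p=\min\{1,1000/(\eta^2k_1)\}$ and $\theta=(1+\eta/4)pk_1$, and let $X$ be binomial with parameters $\ell$ and $p$. If $\ell\le k_1$ then $\Pr(X>\theta)\le0.02$. If $\ell\ge(1+\eta/2)k_1$ then $\Pr(X\le\theta)\le0.04$.
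\end{lemma}
\begin{proof}
The case $p=1$ is clear. Otherwise, the variance is at most $p\ell$. The distance from the mean to $\theta$ is at least $\eta pk_1/4$ in the first case, and at least $\eta p\ell/6$ in the second. Chebyshev's inequality gives the bounds $16/1000$ and $36/1000$.
\end{proof}

\section{Lifetimes for Geometric Clustering}\label{section:life}
We seek weights on the vertices for which every clique is light and every closed neighborhood is heavy. A vertex will read random batches, and its weight will be the time for which it keeps reading. Whenever it meets a neighbor, it stops searching and lets the neighbor run the same process. It dies when more than half of its time has been spent waiting in this way. Short-lived neighbors are thus cheap to test and do little harm, while long-lived ones are expensive but make the vertex redundant.

\subsection{The Life of a Vertex}
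Fix a graph with an admissible partition.

\begin{definition}\label{def:life}
Let $\sigma_1,\sigma_2,\dots$ be a sequence of batches, repetitions allowed, and let $x\in\sigma_1$. At each age $a=1,2,\dots$ the vertex $x$ is \emph{free} or \emph{busy}.
\begin{enumerate}
\item It is free at age $1$.
\item If it is free at age $a$ and $\sigma_{a+1}$ misses $N[x]$, it is free at age $a+1$.
\item If it is free at age $a$ and $\sigma_{a+1}$ contains $y\in N[x]$, it \emph{adopts} $y$. The child $y$ starts its own life on $\sigma_{a+1},\sigma_{a+2},\dots$. If $y$ has lifetime $b$, then $x$ is busy at ages $a+1,\dots,a+b$ and free at age $a+b+1$.
\end{enumerate}
We say that $x$ is \emph{alive} at age $a$ if, for every $a'\le a$, at most $a'/2$ of the ages $1,\dots,a'$ are busy. Its \emph{lifetime} is the number of ages at which it is alive.
\end{definition}

By induction on $a$, the status of $x$ at age $a$ is well defined and depends only on $\sigma_1,\dots,\sigma_a$. The life of a child does not depend on its parent. We say that $x$ \emph{survives} a block $\sigma_i,\dots,\sigma_j$ if $x\in\sigma_i$ and a life of $x$ started at $\sigma_i$ is alive at age $j-i+1$.

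A life is simulated with a stack, which holds $x$, its living child, the living child of that child, and so on, each with its age and its number of busy ages. Only the deepest vertex is free, so only this vertex is compared with the next batch. The counters are then updated from the deepest vertex upwards, and a vertex which dies is removed with its descendants. A living child is at most half as old as its living parent. Hence at age $a$ the stack has at most $1+\log_2a$ entries.

Now fix a \emph{horizon} $h\ge1$, and let the sequence be random. Let $T_x$ be the minimum of $h$ and the lifetime of $x$ if $x\in\sigma_1$, and let $T_x=0$ otherwise. The \emph{weight} of $x$ is
\[
\mu(x)=\E T_x=\sum_{a=1}^h\Pr(x\text{ survives }\sigma_1,\dots,\sigma_a).
\]

\subsection{Probability for two Neighbors to Survive}
For $1\le a,b\le h$ define
\[
q_{xy}(a,b)=\Pr\big(x\text{ survives }\sigma_1,\dots,\sigma_a\text{ and }y\text{ survives }\sigma_{a+1},\dots,\sigma_{a+b}\big).
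\]

\begin{lemma}\label{lemma:pairs}
If $\sigma_1,\dots,\sigma_{2h}$ is exchangeable, then for every $U\subseteq V$,
\[
\sum_{x\in U}\ \sum_{y\in U\cap N[x]}\ \sum_{a,b=1}^hq_{xy}(a,b)\le10\,\mu(U).
\]
\end{lemma}
\begin{proof}
Swapping the two blocks shows that $q_{xy}(a,b)=q_{yx}(b,a)$. The sum is therefore at most twice its part with $b\le a$, and it suffices to prove that for each $x$,
\begin{equation}\label{eq:half}
\sum_{y\in N[x]}\ \sum_{b=1}^h\ \sum_{a=b}^hq_{xy}(a,b)\le5\,\mu(x).
\end{equation}

Define $q'_{xy}(a,b)$ like $q_{xy}(a,b)$, with the added requirement that $x$ is free at age $a$. Fix $y$ and $b$, and let $F$ be the event that $y$ survives $\sigma_{h+1},\dots,\sigma_{h+b}$. By exchangeability the second block may be moved to this position, whatever the value of $a$. Thus
\[
q_{xy}(a,b)=\Pr(F,\ T_x\ge a),\qquad q'_{xy}(a,b)=\Pr(F,\ T_x\ge a,\ x\text{ is free at age }a).
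\]
At least $T_x/2$ of the ages $1,\dots,T_x$ are free, and at most $(b-1)/2$ ages are smaller than $b/2$. So, when $T_x\ge b$, the interval $[b/2,T_x]$ contains at least $(T_x-b+1)/2$ free ages. This is half the number of all ages in $[b,T_x]$. Taking expectations on $F$,
\begin{equation}\label{eq:move}
\sum_{a=b}^hq_{xy}(a,b)\le2\sum_{b/2\le a\le h}q'_{xy}(a,b).
\end{equation}

Return to the original position of the blocks. In the event defining $q'_{xy}(a,b)$, the vertex $x$ adopts $y$ right after age $a$, because by admissibility $y$ is the only vertex of $N[x]$ in its batch. Let $a_1<\dots<a_j\le T_x$ be the free ages which are followed by an adoption, and let $b_1,\dots,b_j$ be the lifetimes of these children, capped at $h$. Then
\[
\sum_{y\in N[x]}\ \sum_{b=1}^h\ \sum_{b/2\le a\le h}q'_{xy}(a,b)=\E\sum_{i=1}^j\min\{b_i,2a_i\}.
\]
If $j\ge1$, the first $j-1$ children are dead by age $a_j$, and $x$ is alive at that age. Hence $b_1+\dots+b_{j-1}\le a_j/2$. The last child contributes at most $2a_j$. The sum inside the expectation is thus at most $\frac52T_x$. Together with \eqref{eq:move}, this proves \eqref{eq:half}.
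\end{proof}

\subsection{Probability for a Vertex to Die}
\begin{lemma}\label{lemma:death}
Let $\sigma_1$ be the batch of $x$, and let $\sigma_2,\sigma_3,\dots$ be stationary. Let $Z_i$ be the lifetime, capped at $h$, of the vertex of $N[x]\cap\sigma_{i+1}$ when started at $\sigma_{i+1}$, with $Z_i=0$ if there is no such vertex. Then $\Pr(T_x<h)\le2\,\E Z_1$.
\end{lemma}
\begin{proof}
If $T_x<h$, then for some $a\le h$ more than $a/2$ of the ages $1,\dots,a$ are busy. Their number is at most $Z_1+\dots+Z_{a-1}$. The sequence $(Z_i)$ is stationary, so \eqref{eq:maximal} applies.
\end{proof}

\section{The Distributed Setting}\label{section:distributed}
\subsection{Sampling with Replacement}
In this section $h=m$, and $\sigma_1,\sigma_2,\dots$ are drawn independently and uniformly from the $m$ batches.

\begin{lemma}\label{lemma:weights}
Every vertex $x$ satisfies $\mu(N[x])\ge1/3$. If $V$ is a union of $k_1$ cliques, then
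\[
\mu(V)\le10k_1\qquad\text{and}\qquad\sum_{x\in V}\sum_{y\in N[x]}\mu(x)\mu(y)\le100k_1 .
\]
\end{lemma}
\begin{proof}
In Lemma \ref{lemma:death} we have $\E Z_1=\mu(N[x])$. Since $\Pr(x\in\sigma_1)=1/m$,
\[
\mu(N[x])\ge\mu(x)\ge\Pr(T_x=m\mid x\in\sigma_1)\ge1-2\mu(N[x]),
\]
which is the first claim. By independence, $\sum_{a,b}q_{xy}(a,b)=\mu(x)\mu(y)$. For a clique $K$, Lemma \ref{lemma:pairs} now reads $\mu(K)^2\le10\mu(K)$, so $\mu(K)\le10$. This bounds $\mu(V)$. The last claim is Lemma \ref{lemma:pairs} with $U=V$.
\end{proof}

The weights are never computed. We only need a coin with bias $\mu(x)$, which we call a \emph{trial} of $x$. The coordinator simulates one life of $x$, starting from the batch of $x$, up to the horizon. In each step it sends the deepest vertex of the stack to a random node, which returns its vertex in that closed neighborhood, if it has one. If the capped lifetime is $T$, the trial has \emph{length} $T$, costs $O(T)$ words, and is declared successful with probability $T/m$. Hence
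\begin{equation}\label{eq:trial}
\Pr(\text{success})=\mu(x),\qquad\E[\text{length}]=m\,\mu(x).
\end{equation}
In other words, we pay $O(m)$ words per success, no matter which vertices are tried.

\subsection{Algorithm and Analysis}
Make $\Lambda$ \emph{copies} of each vertex. Two distinct copies, of $x$ and of $y$, are adjacent if $y\in N[x]$. Each copy has three independent attributes: a uniform rank in $[0,1]$, a mark with the probability $p$ of Lemma \ref{lemma:binomial}, and a trial of its vertex. Different copies are independent. A copy is \emph{active} if its trial succeeds. Let $H$ be the graph induced on the active copies, and let $I$ be its greedy independent set.

Ranks and marks are drawn locally. A trial is run only when its outcome is first needed, and the outcome is then remembered. Put $Q=60p\Lambda^2k_1$, so that $1\le Q=O(\Lambda^2/\eta^2)$.

\medskip
\begin{mdframed}[nobreak=true]
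{\bf Input.} Admissible batches, one at each node, and the parameters $k_1,\eta$.
\begin{enumerate}
\item If some batch has more than $k_1$ vertices, return {\bf NO}.
\item Go over the marked copies one at a time. Find out whether the copy is active, and if it is, call $\textsc{In}$ on it. Let $X$ be the number of marked copies which belong to $I$.
\item To execute $\textsc{In}(v)$ for a copy $v$ of $x$, broadcast $x$. Each node returns the ranks of the $\Lambda$ copies of its vertex in $N[x]$, if any. Go over those ranked below $v$ in increasing order, skipping the inactive ones and recursing on the active ones, until the answer is determined.
\item If at any moment the number of calls exceeds $100Q$, or the total length of the trials exceeds $100mQ$, return {\bf NO}.
\item Return {\bf NO} if $X>\theta$, and {\bf YES} otherwise.
\end{enumerate}
\end{mdframed}
\medskip

\begin{proposition}\label{prop:distributed}
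Let $k_2\ge(1+\eta)k_1$. If $V$ is a union of $k_1$ cliques, the protocol returns {\bf YES} with probability at least $0.9$. If $G$ has $k_2$ vertices at pairwise graph distance at least $5$, it returns {\bf NO} with probability at least $0.9$. On every input it uses $O(m\Lambda Q)$ words, and each node handles $O(\Lambda Q)$ of them in expectation.
\end{proposition}
\begin{proof}
We start with the cost. Apart from its trials and recursive calls, a call uses $O(\Lambda)$ words at each node. A trial of length $T\ge1$ uses $O(T)$ words, and every marked copy which is examined has had a trial. Step 4 therefore bounds the total by $O(m\Lambda Q)$. A given node takes part in a $1/m$ fraction of the simulation steps in expectation, and has at most $p\Lambda k_1\le Q$ marked copies in expectation. This gives the bound for each node.

After step 1 there are at most $\Lambda mk_1$ copies. Truncating the ranks to $O(\log(2mk_1/\eta))$ bits preserves their order except with probability $0.01$. We add this to the error, and analyze exact ranks.

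Suppose that $V$ is a union of $k_1$ cliques. Then step 1 does not reject, and $|I|\le k_1$. Given $I$, the count $X$ is binomial with parameters $|I|$ and $p$, so step 5 errs with probability at most $0.02$. It remains to consider step 4, and for this we let the protocol run without it. By Lemma \ref{lemma:weights},
\[
\E|V(H)|\le10\Lambda k_1,\qquad\E|E(H)|\le\frac{\Lambda^2}2\sum_{x\in V}\sum_{y\in N[x]}\mu(x)\mu(y)\le50\Lambda^2k_1 .
\]
The graph $H$, the ranks and the marks are independent. By Theorem \ref{thm:yyi}, the expected number of calls is thus at most $Q$.

Whether a given trial is ever run is determined by the ranks, the marks and the other trials, so it is independent of that trial. By \eqref{eq:trial}, the expected total length of the trials which are run equals $m$ times the expected number of successes among them. Each such success is followed at once by a call. The expected total length is therefore at most $mQ$. By Markov's inequality, step 4 rejects with probability at most $0.02$. The total error is at most $0.05$.

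Suppose now that $x_1,\dots,x_{k_2}$ are at pairwise graph distance at least $5$. An early rejection is then correct. By Lemma \ref{lemma:weights}, the probability that no vertex of $N[x_i]$ has an active copy is
\[
\prod_{y\in N[x_i]}(1-\mu(y))^\Lambda\le e^{-\Lambda/3}\le\eta/100 .
\]
Except with probability $0.04$, this happens for at most $\eta k_2/4$ indices. For each remaining index, the maximality of $I$ gives a member of $I$ within graph distance $2$ of $x_i$. These members are distinct. Hence
\[
|I|\ge(1-\eta/4)(1+\eta)k_1\ge(1+\eta/2)k_1 ,
\]
and step 5 errs with probability at most $0.04$. The total error is at most $0.09$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distributed}(1) and (3)]
For (1), combine Proposition \ref{prop:distributed} with Lemma \ref{lemma:graph} for $r=2\eps$. For (3), make each point a batch, and join points at distance at most $2\eps$. Points more than $8\eps$ apart are at graph distance at least $5$. A call evaluates at most $n$ distances and a simulation step at most one, so the total is $O(nQ)$.
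\end{proof}

\subsection{Dimensionality Reduction}
The protocol uses a point only in order to test adjacency. In Euclidean space a short binary fingerprint is enough for this, as in \cite{KOR,RL}. We obtain one from the random sine field of \cite{GKSY}.

\begin{proof}[Proof of Theorem \ref{thm:distributed}(2)]
Form the batches with $r=2.1\eps$, so that $\delta>8r$. After step 1 we have $|V|\le mk_1$. Let $f(x)=\sin(g\cdot x+b)$, where $g$ has independent centered normal coordinates of variance $\eps^{-2}$, and $b$ is uniform in $[-\pi,\pi]$. Given $g$, the signs of $f(x)$ and $f(y)$ differ with probability $\operatorname{dist}(g\cdot(x-y),2\pi\mathbb Z)/\pi$. Expanding this triangle wave in a Fourier series and averaging over $g$, we find that for $\|x-y\|=\rho$ the probability is
\[
\phi(\rho)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-j^2\rho^2/(2\eps^2)}}{j^2}.
\]
This function is strictly increasing, and $\phi(r)-\phi(2\eps)$ is an absolute constant.

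Replace each vertex by its signs in $L=O(\log(2mk_1))$ independent shared fields. Join two vertices if at most $L(\phi(2\eps)+\phi(r))/2$ of their signs differ. By Hoeffding's inequality and a union bound over pairs, this graph satisfies the hypothesis of Lemma \ref{lemma:graph} with probability at least $0.99$, and Proposition \ref{prop:distributed} applies. A node which finds several neighbors of a query uses only one of them, so the cost bound holds in any case.
\end{proof}

\section{The Online Setting}\label{section:online}
In a stream each point is seen once, and the lives of different points are dependent. Lemma \ref{lemma:pairs} is unaffected, since it needs only exchangeability.

\subsection{Sampling without Replacement}
The batches are now single vertices. For $R\subseteq V$, let $\mu_R$ be the weight obtained when $\sigma$ is a uniformly random ordering of $R$. It vanishes outside $R$.

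\begin{lemma}\label{lemma:permutation}
Let $R\subseteq V$ have size $t\ge3h$. Then $\mu_R(R)\le21\,\alpha(G)$, and $\mu_R(N[x])\ge h/t$ for every $x\in R$.
\end{lemma}
\begin{proof}
Let $A$ consist of those $\sigma_i$, $i\le h$, which survive $\sigma_i,\dots,\sigma_h$. Then $\E|A|=\mu_R(R)$. Suppose that $x=\sigma_i$ and $y=\sigma_j$ both lie in $A$, with $i<j$. Then $x$ survives $\sigma_i,\dots,\sigma_{j-1}$ and $y$ survives $\sigma_j,\dots,\sigma_h$, an event of probability $q_{xy}(j-i,h-j+1)$. By Lemma \ref{lemma:pairs}, the number $e(A)$ of edges inside $A$ has expectation at most $10\mu_R(R)$. Tur\'an's theorem gives $|A|^2\le\alpha(G)(|A|+2e(A))$. Therefore
\[
\mu_R(R)^2\le\E|A|^2\le21\,\alpha(G)\,\mu_R(R).
\]

For the second claim, condition on $\sigma_1=x$. The rest is a uniform ordering of $R'=R\setminus\{x\}$, and repeating it periodically gives a stationary sequence. Lemma \ref{lemma:death} applies with $\E Z_1=\mu_{R'}(N(x))$, so
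\[
\mu_R(x)\ge\frac ht\big(1-2\mu_{R'}(N(x))\big).
\]
A given sequence of $a\le h$ distinct vertices of $R'$ is a prefix of a random ordering of $R$ with exactly $(t-a)/t$ times its probability of being a prefix for $R'$. Hence $\mu_{R'}\le\frac t{t-h}\mu_R$, and
\[
\mu_R(x)\ge\frac ht-\frac{2h}{t-h}\,\mu_R(N(x))\ge\frac ht-\mu_R(N(x)).\qedhere
\]
\end{proof}

\subsection{Algorithm and Analysis}
The algorithm follows one life at a time, and observes whether it is occupied at a random moment.

\medskip
\begin{mdframed}[nobreak=true]
{\bf Input.} A number $k\ge1$, the length $n$, and the vertices of $G$ in random order.
\begin{enumerate}
\item If $n<100$, return {\bf YES}. Otherwise put $h=\lfloor n/100\rfloor$ and $\beta=1/(210k)$. Choose $u^*$ uniformly in $\{1,\dots,10h\}$. At time $0$ the algorithm is \emph{idle}.
\item If it was idle at time $u-1$, then with probability $\beta$ it starts a life of the vertex arriving at time $u$. If this life has capped lifetime $T$, the algorithm is \emph{occupied} at times $u,\dots,u+T-1$. It is idle whenever it is not occupied.
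\item Return {\bf NO} if it is occupied at time $u^*$, and {\bf YES} otherwise.
\end{enumerate}
\end{mdframed}
\medskip

\begin{proposition}\label{prop:online}
Let $G$ be any graph on $n$ vertices, and let $C_0=420000$. The algorithm stores $O(\log n)$ vertices and counters, and tests at most one adjacency per arrival. If $\alpha(G)\le k$, it returns {\bf YES} with probability at least $0.9$. If $\gamma^*(G)\ge C_0k$, it returns {\bf NO} with probability at least $3/4$.
\end{proposition}
\begin{proof}
The resources are those of one stack. Since $\gamma^*(G)\le n$, we may assume $n\ge100$. Then $1/200\le h/n\le1/100$. Let $P$ be the probability of returning {\bf NO}.

To be occupied at time $u$, the algorithm must have chosen some $\sigma_{u-a+1}$ with $a\le h$, and this vertex must survive until time $u$. Thus $P\le\beta\mu_V(V)\le21\beta\alpha(G)$, which proves the first guarantee.

For the second, let $w$ attain $\gamma^*=\gamma^*(G)$. Let $R_u$ be the set of vertices which arrive after time $u$. For $u\le9h$ it has more than $3h$ elements. As $w(N[y])\le1$ for all $y$, Lemma \ref{lemma:permutation} gives
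\[
\mu_{R_u}(R_u)\ge\sum_{x\in R_u}w(x)\,\mu_{R_u}(N[x])\ge\frac{w(R_u)}{200}.
\]
Given the history up to time $u$, the remaining stream is a uniform ordering of $R_u$. So if the algorithm is idle at time $u\le9h$, a life started at time $u+1$ contributes $\beta\mu_{R_u}(R_u)$ occupied times in conditional expectation, all of them at most $10h$. Let $J_u$ indicate that the algorithm is idle at time $u$. Since $\E[\gamma^*-w(R_u)]=\gamma^*u/n$, we get
\[
10h\ \ge\ \frac\beta{200}\sum_{u=0}^{9h}\E[J_u\,w(R_u)]\ \ge\ \frac{\beta\gamma^*}{200}\sum_{u=0}^{9h}\Big(\E J_u-\frac un\Big).
\]
Now $\sum_{u=0}^{9h}\E J_u\ge9h-10hP$ and $\sum_{u=0}^{9h}u/n\le h/2$. It follows that $0.85-P\le200/(\beta\gamma^*)\le0.1$.
\end{proof}

\subsection{Application to Covering}
\begin{proof}[Proof of Theorem \ref{thm:online}]
We take $C=36C_0$.

(1) If $j$ points of a Euclidean ball of radius $\rho$ are pairwise at least $s$ apart, then summing their squared distances gives $j(j-1)s^2\le2j^2\rho^2$. For $s^2=(2+\zeta)\rho^2$ this implies $j\le(2+\zeta)/\zeta\le3/\zeta$. Let $G$ join points at distance at most $r=\eps\sqrt{2+\zeta}$. An independent set has at most $3/\zeta$ points in a ball of radius $\eps$, so $\alpha(G)\le3k_1/\zeta$ when $S\in\yes$. When $S\in\no$, a closed neighborhood lies in a ball of radius $r$, and so contains at most $3/\zeta$ of the far points. Giving each of them weight $\zeta/3$ shows that $\gamma^*(G)\ge\zeta k_2/3$. Apply Proposition \ref{prop:online} with $k=3k_1/\zeta$.

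(2) Let $G$ join points at distance at most $2\eps$. If $S\in\yes$ then $\alpha(G)\le k_1$. If $S\in\no$, the far points have disjoint closed neighborhoods, so $\gamma^*(G)\ge k_2$. Apply Proposition \ref{prop:online} with $k=k_1$.

(3) Alongside the test of (2), we run a second one, in the manner of \cite{CVM}. Store each arriving point with the probability $p$ of Lemma \ref{lemma:binomial}, and delete it when a neighbor arrives. Reject if the number of stored points ever exceeds $6000\eta^{-2}+\log_2(100n)$, or if it exceeds $\theta$ at the end. We return {\bf NO} if either test rejects.

Given the order, the stored points are at each moment a $p$-sample of the points which have no later neighbor so far. Those points form an independent set, of size at most $k_1$ when $S\in\yes$. In this case the Chernoff bound and a union bound over the $n$ moments show that an overflow has probability at most $0.01$. With Lemma \ref{lemma:binomial}, the total error is at most $0.1+0.01+0.02$.

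Let $S\in\no$. The open balls of radius $\delta/2$ around the far points are disjoint. Suppose first that at least $(1+\eta/2)k_1$ of these balls contain the connected component of their center. The last point of each such component has no later neighbor, so the second test rejects with probability at least $0.96$.

Otherwise, more than $\eta k_1/2$ of the balls have a path in $G$ which leads from the center to the outside. For $0\le j<\lfloor\delta/(12\eps)\rfloor$, take the first point of this path at distance at least $6j\eps$ from the center. Its distance is less than $(6j+2)\eps$. These points are pairwise more than $4\eps$ apart, and their closed neighborhoods lie inside the ball. All these neighborhoods are therefore disjoint, and
\[
\gamma^*(G)\ge\frac{\eta k_1}2\Big\lfloor\frac\delta{12\eps}\Big\rfloor\ge C_0k_1 .
\]
So the first test rejects with probability at least $3/4$.
\end{proof}

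\section{Lower Bounds}\label{section:lower}
Two known results limit how far Theorem \ref{thm:distributed} can be improved. Woodruff and Zhang \cite{WZ} proved that approximating, within a factor $1+\eta$, the size of the union of $m$ subsets of $\{1,\dots,N\}$ requires $\Omega(m\min\{N,\eta^{-2}\})$ bits in our model. Kalyanasundaram and Schnitger \cite{KS} proved that two nodes need $\Omega(N)$ bits to decide whether their subsets of $\{1,\dots,N\}$ intersect. Both bounds hold for randomized interactive protocols.

\begin{proposition}\leavevmode
\begin{enumerate}
\item For all $m\ge2$, $\eta$ and $\delta>2\eps$, there is $k_1\le\lceil\eta^{-2}\rceil$ for which the problem with $k_2=\lceil(1+\eta)k_1\rceil$ requires $\Omega(m\eta^{-2}/\Lambda^2)$ bits, even on the real line.
\item In $\ell_\infty^N$, the problem with $k_1=1$, $k_2=2$ and $\delta=4\eps$ requires $\Omega(N)$ bits, even for two nodes whose points come from a fixed set of size $2N$.
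\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $N=\lceil\eta^{-2}\rceil$, and represent element $i$ by the point $i\delta$. The covering number and the largest number of far points both equal the size of the union. A binary search finds a value $k$ such that the test accepts at $k_1=k$ and rejects at $k_1=k-1$, the case of an empty union being checked directly. The size then lies in $[k,(1+\eta)k)$. The search has $O(\Lambda)$ steps, and $O(\Lambda)$ repetitions of each make the overall error as small a constant as we wish.

(2) A node with the set $A$ takes the points $2\eps e_i$, $i\in A$, and a node with the set $B$ takes $-2\eps e_i$, $i\in B$. If $A$ and $B$ are disjoint, all the points are within $\eps$ of $\eps(\mathbf 1_A-\mathbf 1_B)$. If they intersect, two of the points are $4\eps$ apart.
\end{proof}

\section{Conclusions}\label{section:conclusions}
Once $\delta>16\eps$ and interaction is allowed, separating $k_1$ clusters from $(1+\eta)k_1$ far points in an arbitrary metric space costs about as many words as counting exact duplicates. In a randomly ordered stream of known length, a logarithmic number of stored points suffices when the gap between $k_1$ and $k_2$ is a large constant, for $\delta>4\eps$ in general and for every fixed ratio $\delta/\eps>2$ in Euclidean space.

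Several questions remain. In general metrics, the ratio $\delta/\eps$ at which a constant cost per node becomes possible lies between $4$ and $16$, and we do not know its value. Our protocol may use about as many rounds as it sends messages, and it would be interesting to know how many are necessary. Finally, we do not know whether the separation in Theorem \ref{thm:online}(3) can be made independent of $\eta$.

\end{document}
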